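# The Price of Social Awareness: Tight Bounds on Cooperation versus Exploitation in Noisy Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Socially-aware learners such as SA-IGA compare their own payoff with the group average, in order to cooperate in self-play and resist selfish opponents. We determine how far any learner can meet both aims when rewards are noisy, meaning that all joint actions share one finite set of possible reward vectors. We require that adaptive opponents, who see the learner's past actions, cannot put it more than $E\ge1$ behind the average in expectation over $T$ rounds. In every two-player symmetric game and every $N$-player two-action social dilemma, self-play then gains only $O(E/\ln T)$ per round over the best stationary play that never falls behind. Hence, at a fixed noise level, no finite-memory strategy in a dilemma both keeps up with the average and sustains cooperation. For $\ln T\ll E\le\sqrt T$, the least total welfare loss in a dilemma is $\Theta(T/E)$, and a variant of the SA-IGA attitude rule attains it. For the prisoner's dilemma with execution errors we find the exact constants: near-full cooperation begins at $E=\kappa\ln T$, and beyond this threshold the least loss is asymptotic to $BT/(E-\kappa\ln T)$ as long as $E=o(\sqrt T)$.

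**Keywords:** Multiagent Learning · Social Welfare · Exploitability · Lower Bounds

## 1 Introduction

An agent that learns in a multiagent system seldom knows who designed the other agents. Its designer would like it to reach the socially optimal outcome with copies of itself, and to avoid being exploited by everyone else. The prisoner's dilemma (PD) in Table 1 shows the tension. The outcome $(C,C)$ is best for the pair, but choosing $C$ allows the opponent to pull ahead.

| 1's payoff / 2's payoff | C | D |
|---|---|---|
| **C** | 3/3 | 0/5 |
| **D** | 5/0 | 1/1 |

*Table 1. A prisoner's dilemma.*

Zhang et al. [1] pursue both goals with SA-IGA and its practical version SA-PGA. Each agent has a social attitude, which rises when the agent earns more than the group average and falls when it earns less. They analyze the noise-free dynamics of $2\times2$ games in self-play, and they support resistance to selfish learners by simulation. This leaves open how much protection such a learner, or any other, can be given without losing cooperation.

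We measure exploitation by the quantity that drives the attitude. The *exploitability* of a learner is the largest expected amount by which opponents can put it behind the average over $T$ rounds. Without noise there is little conflict in the PD: tit-for-tat has bounded exploitability and cooperates perfectly with itself. We show that any fixed amount of noise changes this.

Table 2 gives the optimal trade-off in noisy $N$-player two-action dilemmas, which include the PD and the public goods game. The constants $c$ and $K$ depend on the game, and $T$ is large.

| Allowed exploitability | Best possible self-play |
|---|---|
| $1\le E\le K\ln T$ | gain per round over permanent defection is $\Theta(E/\ln T)$ |
| $K\ln T\le E\le\sqrt T$ | total welfare loss is $\Theta(T/E)$ |
| $\sqrt T\le E\le cT$ | total welfare loss is $(T/E)e^{-\Theta(E^2/T)}$, up to constant factors |

*Table 2. The trade-off in noisy dilemmas (Theorems 1–3).*

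The impossibility results hold for all learners, even those that know the game and have unlimited memory, against opponents who see past actions. The matching algorithm observes only its own reward and the average reward, as SA-PGA does. In the first row it also uses one public coin toss.

We also classify all noisy two-player symmetric games into three types. For the PD with execution errors, Theorem 4 gives the exact constants.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves the lower bounds, and Section 5 gives the matching algorithm. Section 6 solves the PD with execution errors, and Section 7 concludes.

## 2 Related Works

Gradient-ascent learners such as IGA [2] and WoLF [3] aim at Nash equilibria. Later work asks for efficient self-play together with protection from other opponents [4, 5, 6]. Tossou et al. [5] prove an $\Omega(T^{2/3})$ self-play lower bound, whose source is ignorance of the payoffs. Roman et al. [7] study a trade-off between cooperation and safety relative to the minimax value, when expected payoffs are observed. There a small risk can be reinvested, and the cost does not grow with $T$. Our benchmark is the group average, against which mutual cooperation yields nothing to reinvest.

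Peysakhovich and Lerer [8] condition cooperation on accumulated noisy rewards, and they mention reward differences as a possible statistic. Their guarantees concern long-run averages, and they leave adversarial guarantees to future work.

The closest line of work concerns strategies that cannot be outperformed [9, 10, 11]. Yi, Baek and Choi [12] and Murase and Baek [13] construct finite-memory *friendly rivals* for the PD and the public goods game. These strategies cannot be outperformed when there are no errors, and they cooperate in the limit of vanishing errors. Mamiya and Ichinose [14] study linear payoff relations enforced by memory-one strategies under observation errors. Corollary 1 shows that the two properties of a friendly rival cannot hold together at any fixed error rate, whatever the finite memory length. Theorem 4 gives the best attainable compromise in the PD.

Several of our tools come from repeated games with imperfect monitoring. Continuation values and balanced transfers are from [15, 16]. The principle that deterrence forces continuation values to fluctuate underlies the square-root convergence rates for equilibrium payoffs in [17, 18]. Bounded accounts appear as chip strategies [19, 20], which attain that rate in favor exchange [21]. Falling back on safe play when a budget runs out is familiar from safe opponent exploitation [22].

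The rates in [17, 18, 21] concern equilibria as discounting vanishes. We know of no earlier logarithmic threshold, or tight trade-off curve, for exploitability against self-play welfare.

## 3 Background

### 3.1 Game theory

There are $N\ge2$ players with a common finite action set. A joint action $a$ produces a reward vector $r\in[0,1]^N$, drawn afresh from a distribution $P_a$. The game is *symmetric* if permuting the actions permutes the rewards in distribution.

The game is *noisy* if all $P_a$ have the same finite support. Then there is a constant $\Lambda$ with $P_a\le\Lambda P_{a'}$ for all $a,a'$. Independent Bernoulli rewards with means in $(0,1)$ are one example. Another is a deterministic game in which each chosen action is independently replaced by a uniformly random one with a fixed positive probability.

Let $\bar r$ be the average of the $r_i$, and put
$$W(a)=\mathbb E_a[\bar r],\qquad G_i(a)=\mathbb E_a[r_i-\bar r].$$
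Both extend multilinearly to mixed actions, and $\sum_iG_i=0$. A joint action is *optimal* if it attains $W^*=\max W$. It is *equal* if all $G_i$ vanish there.

A mixed action $\pi$ is *unbeatable* if $G_i(\pi,b)\ge0$ for every joint action $b$ of the others. Let $\Pi$ be the set of unbeatable mixed actions, and let $W^0$ be the maximum of $W$ over $\Pi^N$.

A *dilemma* is a symmetric game with actions $C,D$ such that:

- all-$C$ is the only optimal joint action;
- whenever both actions are used, defectors have a strictly higher expected reward than cooperators.

In a dilemma $\Pi=\{D\}$, so $W^0$ is the welfare of permanent defection. In a two-player symmetric game $G_1$ is an antisymmetric matrix, so $\Pi\neq\emptyset$ by the minimax theorem.

**Throughout, the game is noisy and symmetric, and it either has two players or is a dilemma.** We assume $T\ge2$ and $E\ge1$. The letters $c,K$ denote positive constants that depend only on the game and may change between occurrences. We write $x^\pm=\max(\pm x,0)$.

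### 3.2 Socially-aware learning

In the notation of [1], $W=V^{\rm soc}$ and $G_i=V_i^{\rm idv}-V^{\rm soc}$. An SA-IGA agent ascends the gradient of $(1-w_i)V_i^{\rm idv}+w_iV^{\rm soc}$. It moves its attitude $w_i$ in proportion to $G_i$ and projects it onto $[0,1]$.

We allow much more. A *learner* is any rule that chooses a mixed action from its own past actions, the past reward vectors, and a finite public random seed drawn before play. The rule may depend on the game, on $T$ and $E$, and on the player's index. Its *exploitability* as player $i$ is
$$\sup\ \mathbb E\sum_{t=1}^T(\bar r^t-r_i^t).$$
The supremum is over joint strategies of the other players, who see the seed and all past actions and rewards.

The *regret* in self-play is $\mathrm{Reg}=\mathbb E\sum_t(W^*-W(a^t))$. Let $R(T,E)$ be the infimum of the regret when every player's learner has exploitability at most $E$.

## 4 Limits of Socially-aware Learning

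### 4.1 Theoretical modeling of an arbitrary learner

We first show that every learner carries an implicit account of what it can still lose. Fix learners with exploitability at most $E$. The *exposure* $Z_i^t$ is the largest expected value of $\sum_{t'\ge t}(\bar r^{t'}-r_i^{t'})$ that opponents can achieve, given learner $i$'s history before round $t$. Thus $\mathbb EZ_i^1\le E$ and $Z_i^{T+1}=0$. Put $S^t=\sum_iZ_i^t$.

We follow these quantities along self-play. Fix a round $t$, let $\mathbb E_t$ denote expectation given the whole past, and suppress $t$ elsewhere. Let $\pi=(\pi_1,\dots,\pi_N)$ be the current mixed actions, and put
$$X_i=Z_i^{t+1}-Z_i^t,\qquad \Delta S=\sum_iX_i .$$
Given the past, $X_i$ is a function of $(a_i,r)$. Let $\mathbb E_b$ denote expectation when $a_i\sim\pi_i$ and the others play $b$. Define the *slacks*
$$s_i(b)=G_i(\pi_i,b)-\mathbb E_bX_i,\qquad s=\sum_i\sum_b\pi_{-i}(b)\,s_i(b),$$
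and the expected downward movements and the current loss
$$m_i=\mathbb E_tX_i^-,\qquad u=\mathbb E_t(\Delta S)^-,\qquad \ell=W^*-W(\pi).$$
Finally, let $\delta_i$ be the $\ell_1$ distance from $\pi_i$ to $\Pi$.

**Lemma 1.**

1. $Z_i^t\ge0$ and $s_i(b)\ge0$.
2. $\mathbb E_t\Delta S=-s$. Hence $\mathbb ES^t\le NE$, $\ \mathbb E\sum_ts\le NE$, and $\Pr[\max_tS^t>L]\le NE/L$ for all $L>0$.
3. $\mathbb E_b|X_i|\le Km_i$ for every $b$, and $\delta_i\le Km_i$.

*Proof.* Let $b^0$ be a mixed profile in which all opponents of $i$ independently play unbeatable actions. Each of them has $G_j\ge0$, so $G_i(\pi_i,b^0)\le0$ for every $\pi_i$. Playing $b^0$ in all remaining rounds shows that $Z_i^t\ge0$. Backward induction gives
$$Z_i^t=\max_b\{-G_i(\pi_i,b)+\mathbb E_bZ_i^{t+1}\},$$
so $s_i(b)\ge0$.

The identity in part 2 follows from $\sum_iG_i=0$. Thus $S^t$ is a nonnegative supermartingale. The other claims follow by summation and the maximal inequality.

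For part 3, the laws of $(a_i,r)$ under any two mixed profiles of the opponents differ by a factor of at most $\Lambda$. Since $\mathbb E_{b^0}X_i\le G_i(\pi_i,b^0)\le0$,
$$\mathbb E_b|X_i|\le\Lambda\,\mathbb E_{b^0}|X_i|\le2\Lambda\,\mathbb E_{b^0}X_i^-\le2\Lambda^2m_i .$$
Consequently $-G_i(\pi_i,b)\le-\mathbb E_bX_i\le Km_i$ for every $b$. Hoffman's theorem [23] states that the distance from a point to the solution set of a feasible finite system of linear inequalities is at most a constant times its largest violation. Applied to $\Pi$, it gives $\delta_i\le Km_i$. ∎

Since $W(\pi)\le W^0+\sum_i\delta_i$, part 3 yields
$$W(\pi)\le W^0+K\sum_im_i. \tag{1}$$
Also $e^{-x}\ge1-x+(x^-)^2/2$ for every real $x$. With Jensen's inequality this gives, for all $\theta>0$,
$$\mathbb E_te^{-\theta X_i}\ge1-\theta\,\mathbb E_tX_i+\tfrac12\theta^2m_i^2, \tag{2}$$
$$\mathbb E_te^{-\theta\Delta S}\ge1+\theta s+\tfrac12\theta^2u^2. \tag{3}$$
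The processes $e^{-\theta Z_i^t}$ and $e^{-\theta S^t}$ lie in $(0,1]$. So their conditional increments, summed up to any stopping time, have expectation at most 1. We refer to this as *telescoping*.

### 4.2 Analysis of the trade-off

The first result shows that bounded exploitability buys nothing in the long run.

**Theorem 1.** *If every learner has exploitability at most $E$, then in self-play*
$$\frac1T\,\mathbb E\sum_tW(a^t)\le W^0+\frac{KE}{\ln T}.$$

*Proof.* We first show that for some constant $K_1$,
$$\mathbb E_tX_i\le K_1(m_i^2+u^2+s). \tag{4}$$

Suppose that $N=2$, and take $i=1$ without loss of generality. Let $\pi_2^0\in\Pi$ be nearest to $\pi_2$. Then $\mathbb E_{\pi_2^0}X_1\le0$, so Lemma 1 gives
$$\mathbb E_tX_1\le\sum_b\big(\pi_2(b)-\pi_2^0(b)\big)\mathbb E_bX_1\le K\delta_2m_1\le Km_1m_2 .$$
From $X_2^-\le X_1^++(\Delta S)^-$ we get $m_2\le Km_1+u$. This proves (4).

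Suppose instead that the game is a dilemma. If $b$ is all-$D$, then $\mathbb E_bX_i\le0$. For every other $b$ we have $G_i(D,b)\ge g$, for a constant $g>0$. Therefore
$$g\le G_i(\pi_i,b)+\delta_i=s_i(b)+\mathbb E_bX_i+\delta_i\le s_i(b)+Km_i .$$
One of the last two terms is at least $g/2$. Hence
$$\mathbb E_bX_i\le G_i(\pi_i,b)\le1\le 2s_i(b)/g+(2Km_i/g)^2 .$$
Averaging over $b$ proves (4).

Now set $\theta=2K_1+2$ and $L=\ln T/(2\theta+2)$. Let $\tau$ be the first round with $S^t>L$, or $T+1$ if there is none. Telescoping $e^{-S^t}$ with (3) gives
$$\mathbb E\sum_{t<\tau}(s+u^2)\le2e^L .$$
By (2) and (4), $\mathbb E_te^{-\theta X_i}\ge1+m_i^2-\theta K_1(u^2+s)$. Before $\tau$ we have $Z_i^t\le L$, so telescoping $e^{-\theta Z_i^t}$ gives
$$e^{-\theta L}\,\mathbb E\sum_{t<\tau}m_i^2\le1+2\theta K_1e^L .$$
Thus $\mathbb E\sum_{t<\tau}m_i^2\le K\sqrt T$. By Cauchy–Schwarz, $\mathbb E\sum_{t<\tau}m_i\le KT^{3/4}$.

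Apply (1) before $\tau$, and use $\Pr[\tau\le T]\le NE/L$ for the remaining rounds. The average welfare is at most $W^0+KT^{-1/4}+NE/L$, which proves the claim. ∎

Intuitively, a learner can leave unbeatable play only by letting its exposure fluctuate. The exposure cannot become negative, and the total exposure cannot grow on average. A total of $L$ therefore lasts for only $e^{O(L)}$ rounds of cooperation.

Call a learner *finite-state* if it has finitely many states and a fixed initial state, its mixed action depends only on the state, and its next state is determined by the state, its action and the reward vector. Every memory-$k$ strategy, deterministic or stochastic, has this form.

**Corollary 1.** *Suppose each player uses a fixed finite-state learner whose exploitability over $T$ rounds is $o(T)$. Then their long-run average welfare is at most $W^0$.*

*Proof.* Exploiting a finite-state learner is a Markov decision problem with finitely many states and actions. In such a problem the optimal $T$-step value from a given state is $\mu T+O(1)$ for some $\mu$ [24]. The hypothesis gives $\mu=0$, so Theorem 1 applies with a constant $E$. ∎

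Next we bound the loss when $E$ is larger.

**Theorem 2.** *Suppose $W^0<W^*$ and every optimal joint action is equal. Then*
$$R(T,E)\ge cT/E\qquad\text{for }E\le c\sqrt T .$$
*In a dilemma, moreover, $R(T,E)\ge c\,(T/E)\,e^{-KE^2/T}$ for all $E\le cT$.*

*Proof.* Every unequal joint action loses at least a constant amount of welfare. Hence $\mathbb E_tX_i\le G_i(\pi)\le K\ell$. By (1), $W^*-W^0\le\ell+K\sum_im_i$. Distinguishing whether $\ell\le(W^*-W^0)/2$, we obtain
$$\sum_im_i^2\ge c-K\ell .$$

Take $L=2NE$ and $\theta=1/L$, and define $\tau$ as before. Then $\tau=T+1$ with probability at least $1/2$. Before $\tau$ we have $e^{-\theta Z_i^t}\ge1/e$, so by (2) the conditional increment of $\sum_ie^{-\theta Z_i^t}$ is at least $c\theta^2-K\theta\ell$. Telescoping gives
$$N\ge c\theta^2T/2-K\theta\,\mathrm{Reg}.$$
So $\mathrm{Reg}\ge cT/E-KE$. This proves the first claim for $E\le c_0\sqrt T$, with a suitable $c_0>0$.

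A dilemma satisfies the hypotheses of the first claim, so it remains to treat dilemmas with $E\ge c_0\sqrt T$. Here $\ell\ge c\,\pi_1(D)$, and Lemma 1 gives $m_1\ge c\,\pi_1(C)$. Hence $m_1^2\ge c-K\ell$.

For $0<\theta\le1$ put $\phi_t=\mathbb Ee^{-\theta Z_1^t}$. By (2), for a constant $c_1\in(0,1]$,
$$\phi_{t+1}\ge(1+c_1\theta^2)\phi_t-K\theta\,\mathbb E\ell .$$
Divide by $(1+c_1\theta^2)^t$ and sum over $t$. Since $\phi_{T+1}=1$ and $\phi_1\ge e^{-\theta E}$,
$$K\theta\,\mathrm{Reg}\ge e^{-\theta E}-e^{-c_1\theta^2T/2}.$$
Choose $\theta=K_2E/T$, with $K_2$ so large that $c_1\theta^2T/2\ge\theta E+1$ whenever $E\ge c_0\sqrt T$. We have $\theta\le1$ for $E\le T/K_2$. The right side is then at least $\frac12e^{-K_2E^2/T}$, as required. ∎

## 5 A Practical Algorithm

The attitude rule of [1] attains these bounds after three changes. We remove the projection, so that the sum of the attitudes is conserved in self-play. We replace the policy gradient by a threshold. We also add a permanent fallback. We call the result SA-Ledger.

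Assume $W^0<W^*$, since otherwise unbeatable play has no regret. In a two-player game, fix an optimal joint action $a^*$ and a pair $(a^+,a^-)$ with $G_1(a^+,a^-)>0$. Choose this pair to be optimal if possible. Such a pair exists, because otherwise every action would be unbeatable.

> **Algorithm 1: SA-Ledger for player $i$**
>
> Set $w_i\leftarrow E$. In each round:
>
> 1. If $w_i<1$, *retire*: play a fixed unbeatable action from now on.
> 2. Otherwise, call the player *short* if $w_i<E/2$.
>    - In a dilemma, play $D$ if short and $C$ otherwise.
>    - In any other two-player game, play $a^+$ if short, $a^-$ if $w_i>3E/2$, and $a_i^*$ otherwise.
> 3. Observe $r_i$ and $\bar r$, and set $w_i\leftarrow w_i+r_i-\bar r$.

In a dilemma the algorithm needs to know only $E$ and which action is $C$.

**Theorem 3.** *Suppose $W^0<W^*$. SA-Ledger has exploitability at most $E$. There is a constant $K_0$ for which the following hold.*

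1. *For $K_0\ln T\le E\le T$, its regret is at most $K(T/E)e^{-cE^2/T}$ if every optimal joint action is equal, and at most $Ke^{-cE}$ otherwise.*
2. *For $E\le K_0\ln T$ and large $T$, a version that uses the public seed has exploitability at most $E$ and average welfare at least $W^0+cE/\ln T$.*

*Proof.* Each step of $w_i$ has size at most 1, so $w_i\ge0$ up to retirement. The shortfall accumulated by then is $E-w_i\le E$. Each later round has a nonpositive expected shortfall. This proves the bound on exploitability.

For part 1, take $K_0$ large enough that $E\ge4$. Consider self-play with step 1 deleted, which agrees with the real process until someone retires. We have $\sum_iw_i=NE$, so some player is not short. Hence every short player has $G_i\ge g$, for a constant $g\in(0,1]$.

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $e^{-gw_i}$ is a supermartingale while $i$ is short. Each spell of shortness begins with $w_i\ge E/2-1$, so it reaches $w_i<1$ with probability at most $e^{-g(E/2-2)}$. There are at most $NT$ spells. For large $K_0$, retirement therefore adds at most
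$$NT^2e^{-g(E/2-2)}\le Ke^{-gE/4}$$
to the regret. If some optimal joint action is unequal, all joint actions used before retirement are optimal, and we are done.

Otherwise, let $\nu$ be the first round in which someone is short. Until then each $w_i$ is a martingale. Azuma's maximal inequality gives $\Pr[\nu\le T]\le Ne^{-E^2/(8T)}$.

Let $Q=\sum_iw_i^2$. Its conditional increment is at most $N+2\sum_i(w_i-E)G_i$. The last sum vanishes when nobody is short. When someone is short, symmetry gives the short players a common value $G^+\ge g$ and the others a common value $G^-\le0$. Then
$$\sum_i(w_i-E)G_i=(G^+-G^-)\sum_{i\text{ short}}(w_i-E)\le-gE/2 .$$
At round $\nu$ all $w_i$ are nonnegative, so $Q\le N^2E^2$. Since $Q$ stays nonnegative, the expected number of rounds in which someone is short is at most
$$Ne^{-E^2/(8T)}\,\frac{N^2E^2+NT}{gE}\le K\,\frac TE\,e^{-E^2/(16T)}.$$
All other rounds are optimal. The retirement term is absorbed because $E\le T$.

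For part 2, let $E_0=K_0\ln T$. With probability $E/E_0$ the seed tells everyone to run SA-Ledger with budget $E_0$. Otherwise they play a profile in $\Pi^N$ that attains $W^0$. The exploitability is at most $E$. By part 1, the average welfare is at least $W^0+(E/E_0)(W^*-W^0-o(1))$. ∎

Theorems 1–3 prove Table 2. They also give the following classification.

**Corollary 2.** *Every noisy two-player symmetric game is of one of three types.*

1. *If $W^0=W^*$, zero regret is possible with zero exploitability.*
2. *If $W^0<W^*$ and some optimal joint action is unequal, sublinear regret requires $E=\Omega(\ln T)$, and $E=O(\ln T)$ suffices for regret $o(1)$.*
3. *Otherwise, sublinear regret requires $E=\Omega(\ln T)$, and $R(T,E)=\Theta(T/E)$ for $K\ln T\le E\le c\sqrt T$.*

The PD of Table 1, read as mean payoffs and rescaled, is of the third type. A symmetric coordination game with one better equilibrium is of the first type if the better action earns at least as much as the other when the players miscoordinate. Otherwise it is of the third type.

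## 6 Exact Evaluation in the Prisoner's Dilemma

Consider a PD with payoffs in $[0,1]$, where $r^{jk}$ is the payoff of action $j$ against action $k$. Assume
$$r^{DC}>r^{CC}>r^{DD}>r^{CD},\qquad 2r^{CC}>r^{DC}+r^{CD}.$$
Each player's chosen action is independently flipped with probability $\eta\in(0,1/2)$. Let $x_i=1$ if player $i$'s executed action is $C$, and $x_i=0$ otherwise. The rewards reveal $(x_1,x_2)$. Put
$$\gamma=\tfrac12(r^{DC}-r^{CD}),\qquad g=(1-2\eta)\gamma,\qquad\sigma^2=2\gamma^2\eta(1-\eta).$$
Then $r_1-\bar r=\gamma(x_2-x_1)$. This has mean $g$ under $(D,C)$ and variance $\sigma^2$ under $(C,C)$.

Direct computation gives $W(C,C)-W(D,D)=(1-2\eta)(r^{CC}-r^{DD})>0$ and
$$\beta:=W(C,C)-W(D,C)=(1-2\eta)\Big[(1-2\eta)\Big(r^{CC}-\tfrac{r^{DC}+r^{CD}}2\Big)+\eta\,(r^{CC}-r^{DD})\Big]>0 .$$
So the game is a noisy dilemma.

Let $Y=\gamma(x_2-\eta)$. When player 2 chooses $C$, the mean of $Y$ is $g$, and the mean of $e^{-\theta Y}$ is
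$$\psi(\theta)=(1-\eta)e^{-\theta\gamma(1-\eta)}+\eta\,e^{\theta\gamma\eta}.$$
This function is strictly convex, has $\psi(0)=1$ and $\psi'(0)=-g$, and tends to infinity. Define $\kappa>0$ and $B$ by
$$\psi(1/\kappa)=1,\qquad B=\frac{\beta\sigma^2}{2g}.$$

### 6.1 The reserve needed for cooperation

We use the notation of Section 4.1. Let $q$ be the conditional probability that at least one player chooses $C$ in the current round.

**Lemma 2.** *For each $\theta>1/\kappa$ there is a constant $K_\theta$ such that any learners with exploitability at most $E$ satisfy*
$$\mathbb E\sum_tq\,e^{-\theta Z_i^t}\le K_\theta E,\qquad i=1,2 .$$

*Proof.* Take $i=1$ and let $p=\pi_1(C)$. Constants in this proof may depend on $\theta$.

Given the past, $(a_1,x_1)$ is independent of $x_2$, and its law does not depend on player 2's choice. Let $f(x_2)$ be the average of $X_1$ over $(a_1,x_1)$. Then $\mathbb E_be^{-\theta X_1}\ge\mathbb E_be^{-\theta f}$ by Jensen's inequality, and
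$$\mathbb E_Df\le-gp,\qquad\mathbb E_Cf=g(1-p)-s_1(C).$$
The first relation gives $\mathbb E_De^{-\theta f}\ge1+\theta gp$.

Put $k=1-s_1(C)/g\le1$. Since $\mathbb E_Cf-\mathbb E_Df=(1-2\eta)(f(1)-f(0))$, we have
$$f(1)-f(0)\ge k\gamma,\qquad\mathbb E_Cf\le kg. \tag{5}$$
Suppose $k\ge0$. Under $C$, the mean of $f$ is at most that of $kY$, and its two values are at least as far apart, in the same order. Lowering the mean increases the expectation of $e^{-\theta f}$. By convexity, so does widening the gap at a fixed mean. Hence
$$\mathbb E_Ce^{-\theta f}\ge\psi(k\theta)\ge\psi(\theta)-Ks_1(C).$$
If $k<0$, the last expression is negative for $K\ge\psi(\theta)/g$, so it is still a lower bound.

We have $\psi(\theta)>1$ and $q=\pi_2(C)+\pi_2(D)p$. Averaging over player 2's choice therefore gives $\mathbb E_te^{-\theta X_1}\ge1+cq-Ks$. Telescope $e^{-\theta Z_1^t}$ and use $\mathbb E\sum_ts\le2E$. ∎

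### 6.2 The optimal trade-off

**Theorem 4.** *In the PD with execution errors, let $T\to\infty$ and $E=E(T)$.*

1. *If $E/\ln T\to\lambda\in(0,\kappa]$, then*
$$\frac{R(T,E)}T\to\Big(1-\frac\lambda\kappa\Big)(W^*-W^0).$$
2. *If $\liminf E/\ln T>\kappa$ and $E=o(\sqrt T)$, then*
$$R(T,E)=(1+o(1))\,\frac{BT}{E-\kappa\ln T}.$$

*Proof.* **Upper bounds.** For part 2, put $z_0=\kappa\ln(TE^2)$. Then $E-z_0=(1-o(1))(E-\kappa\ln T)\to\infty$.

Modify SA-Ledger so that a player is short when $w_i<z_0$. Each player tracks both ledgers, which sum to $2E$. When nobody is short, both play $C$ and update as before. When player 1 is short, they play $(D,C)$, add $Y$ to $w_1$ and subtract $Y$ from $w_2$. The rule is symmetric when player 2 is short. Retirement is unchanged.

Whatever the opponent chooses, the expected step of $w_i$ is at most $G_i$. Indeed, equality holds if nobody is short or if $i$ is short. If the opponent is short, the expected step is $-g$, which is the minimum of $G_i$. Steps have size at most 1, so $w_i\ge0$ up to retirement. The exploitability is therefore at most $E$.

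In self-play without retirement, $e^{-w_i/\kappa}$ is a martingale while $i$ is short. As in Theorem 3, the probability that someone retires is at most $2Te^{-(z_0-2)/\kappa}\le K/E^2$.

The conditional increment of $(w_1-E)^2$ is $\sigma^2$ when nobody is short, and at most $1-2g(E-z_0)$ otherwise. Each round of the second kind loses $\beta$. Thus
$$\mathrm{Reg}\le\frac{\beta\sigma^2T}{2g(E-z_0)-1}+\frac{KT}{E^2}=(1+o(1))\frac{BT}{E-\kappa\ln T}.$$

For part 1, fix $\lambda'>\kappa$. With probability $E/(\lambda'\ln T)$, the seed tells both players to run this algorithm with budget $\lambda'\ln T$. Otherwise both always defect. The regret per round tends to $(1-\lambda/\lambda')(W^*-W^0)$. Let $\lambda'\downarrow\kappa$.

**Lower bound in part 1.** Fix $\theta>1/\kappa$ and put $z=\theta^{-1}\ln(T/E^2)$. In both parts, $0<z\le\kappa\ln T$ for large $T$. Call a round *poor* if $\min(Z_1^t,Z_2^t)\le z$. Lemma 2 gives
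$$\mathbb E\sum_{t\text{ poor}}q\le2K_\theta Ee^{\theta z}=2K_\theta T/E=o(T). \tag{6}$$
A round that is not poor has $S^t>2z$, which has probability at most $E/z$. In part 1, $E/z\to\lambda\theta$, so $\mathbb E\sum_tq\le(\lambda\theta+o(1))T$. Since $\ell\ge(1-q)(W^*-W^0)$, letting $\theta\downarrow1/\kappa$ proves part 1.

**Lower bound in part 2.** Keep $\theta$ and $z$, and put $H=E-z$. Then $H=\Theta(E)$ and $z=O(H)$. We may assume $\mathrm{Reg}=O(T/E)$, since otherwise there is nothing to prove. Fix a small $\varepsilon>0$. Call a round *good* if it is not poor and $\ell+s+u\le\varepsilon$.

*Step 1: the expected number of rounds that are not good is $o(T)$.* Both $\mathbb E\sum_t\ell$ and $\mathbb E\sum_ts$ are $o(T)$. For $u$, take $L=(E\sqrt T)^{1/2}$. Telescoping $e^{-S^t/L}$ with (3) gives
$$\mathbb E\sum_tu^2\,\mathbf 1[S^t\le L]\le2eL^2=o(T),$$
while $\Pr[S^t>L]\le2E/L=o(1)$. By Markov's inequality, $\ell+s+u>\varepsilon$ holds in only $o(T)$ rounds in expectation. In the remaining rounds $q\ge1/2$, so (6) bounds the number of poor ones.

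*Step 2: a potential.* Put $y=(Z_1^t-Z_2^t)/2$ and $v=S^t/2-z$. A round is not poor exactly when $|y|<v$. Define
$$F(y,v)=\max_{|\rho|\le1+\varepsilon}\Big(\rho y-\tfrac12\rho^2v\Big)\ge0 .$$
Let $\rho$ be a maximizer in the current round. Using the same $\rho$ in the next round shows that $\Delta F\ge\rho\,\Delta y-\frac12\rho^2\Delta v$.

We have $\mathbb E_t\Delta v=-s/2\le0$ and $|\mathbb E_t\Delta y|\le|G_1(\pi)|+s/2$. Also $|G_1(\pi)|\le g\Pr_t[a_1\ne a_2]\le g\ell/\beta$. So in every round
$$\mathbb E_t\big[\rho\,\Delta y-\tfrac12\rho^2\Delta v\big]\ge-(1+\varepsilon)\big(g\ell/\beta+s/2\big). \tag{7}$$

*Step 3: an extra increase in good rounds.* In a good round $\rho=y/v\in(-1,1)$. Let $\tilde x_i=x_i-\mathbb E_tx_i$ and $\xi=\gamma(\tilde x_2-\tilde x_1)$, so that $|\xi|\le1$. For large $T$ we have $|\rho+\xi/H|\le1+\varepsilon$. Using this value in the next round, together with $y=\rho v$, gives
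$$\Delta F\ge\rho\,\Delta y-\tfrac12\rho^2\Delta v+J,\qquad J=\frac{\xi(\Delta y-\rho\,\Delta v)}H-\frac{\xi^2(v+\Delta v)}{2H^2}.$$

We now estimate $\mathbb E_tJ$. First, $\mathbb E_t|\Delta v|\le u\le\varepsilon$. Next, $\ell\le\varepsilon$ implies $\pi_i(D)\le K\varepsilon$. Hence $\mathrm{Var}_t(x_i)=\eta(1-\eta)+O(\varepsilon)$ and $\mathbb E_t\xi^2\le\sigma^2+K\varepsilon$. It also follows that $s_i(C)\le2s\le2\varepsilon$, so (5) gives
$$\mathbb E_t[\tilde x_2X_1]=\mathrm{Var}_t(x_2)\,\big(f(1)-f(0)\big)\ge\gamma\eta(1-\eta)-K\varepsilon .$$
The same bound holds for $\mathbb E_t[\tilde x_1X_2]$.

Because $\Delta y=X_1-\Delta v=\Delta v-X_2$,
$$\mathbb E_t[\xi\,\Delta y]=\gamma\,\mathbb E_t[\tilde x_2(X_1-\Delta v)]+\gamma\,\mathbb E_t[\tilde x_1(X_2-\Delta v)]\ge\sigma^2-K\varepsilon .$$
Combining these estimates,
$$\mathbb E_tJ\ge\frac{\sigma^2-K\varepsilon}H-\frac{(\sigma^2+K\varepsilon)\,v}{2H^2}. \tag{8}$$

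*Step 4: summation.* In every round $\mathbb Ev\le H$ and $v\ge-z$. By Step 1,
$$\mathbb E\sum_{t\text{ good}}v\le TH+z\cdot o(T)=(1+o(1))TH .$$
The potential starts nonnegative and ends at $F(0,-z)\le2z$. Summing (7) over all rounds and (8) over the good rounds gives
$$2z\ge\Big(\frac{\sigma^2}2-K\varepsilon-o(1)\Big)\frac TH-(1+\varepsilon)\Big(\frac g\beta\,\mathrm{Reg}+E\Big).$$
Both $z$ and $E$ are $o(T/H)$, because $E=o(\sqrt T)$. Since $\varepsilon$ is arbitrary, $\mathrm{Reg}\ge(B-o(1))T/H$.

Finally,
$$H=E-\kappa\ln T+(\kappa-1/\theta)\ln T+2\theta^{-1}\ln E ,$$
where $\ln T=O(E-\kappa\ln T)$ and $\ln E=o(E-\kappa\ln T)$. Letting $\theta\downarrow1/\kappa$ completes the proof. ∎

Intuitively, the budget has two parts. A reserve of $\kappa\ln T$ is needed to survive the worst run of errors. Only the remainder absorbs ordinary fluctuations, and the welfare loss is inversely proportional to it. During mutual cooperation, the optimal learner above updates by exactly $r_i-\bar r$, the signal proposed in [1].

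For the game of Table 1 with $\eta=0.05$, the formulas give $\kappa\approx0.042$ and $B\approx0.065$ in the payoff units of that table. The required reserve is thus small at moderate horizons, although it grows without bound.

## 7 Conclusion

We determined how far cooperation in self-play can be combined with keeping up with the group average in noisy two-action dilemmas, and we classified noisy two-player symmetric games. In dilemmas, logarithmic exploitability is necessary and sufficient for near-full cooperation. Above that level and up to $\sqrt T$, the product of exploitability and least regret is of order $T$. A conserved version of the SA-IGA attitude attains these rates, so longer memory and full knowledge of the game cannot improve their order. For the PD with execution errors we obtained the leading constants.

Our lower bounds use worst-case opponents who see past actions, and noise with a common finite support. We do not know the optimal trade-off for general noise when past actions are hidden, or for unbounded likelihood ratios. The exact constants for three or more players also remain open.

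## References

1. C. Zhang, X. Li, J. Hao, S. Chen, K. Tuyls, W. Xue. SA-IGA: A multiagent reinforcement learning method towards socially optimal outcomes. arXiv:1803.03021, 2018.
2. S. Singh, M. Kearns, Y. Mansour. Nash convergence of gradient dynamics in general-sum games. UAI, 2000.
3. M. Bowling, M. Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence* 136, 2002.
4. R. Powers, Y. Shoham, T. Vu. A general criterion and an algorithmic framework for learning in multi-agent systems. *Machine Learning* 67, 2007.
5. A. Tossou, C. Dimitrakakis, J. Rzepecki, K. Hofmann. Near-optimal online egalitarian learning in general sum repeated matrix games. arXiv:1906.01609, 2019.
6. A. DiGiovanni, A. Tewari. Balancing adaptability and non-exploitability in repeated games. UAI, 2022.
7. C. Roman, M. Dennis, A. Critch, S. Russell. Accumulating risk capital through investing in cooperation. AAMAS, 2021.
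8. A. Peysakhovich, A. Lerer. Consequentialist conditional cooperation in social dilemmas with imperfect information. arXiv:1710.06975, 2017.
9. P. Duersch, J. Oechssler, B. Schipper. When is tit-for-tat unbeatable? *International Journal of Game Theory* 43, 2014.
10. C. Hilbe, B. Wu, A. Traulsen, M. Nowak. Cooperation and control in multiplayer social dilemmas. *PNAS* 111, 2014.
11. J. Ge, Y. Wang, W. Li, C. Jin. Securing equal share: A principled approach for learning multiplayer symmetric games. arXiv:2406.04201, 2024.
12. S. D. Yi, S. K. Baek, J.-K. Choi. Combination with anti-tit-for-tat remedies problems of tit-for-tat. *Journal of Theoretical Biology* 412, 2017.
13. Y. Murase, S. K. Baek. Friendly-rivalry solution to the iterated n-person public-goods game. *PLoS Computational Biology* 17, 2021.
14. A. Mamiya, G. Ichinose. Strategies that enforce linear payoff relationships under observation errors in repeated prisoner's dilemma game. arXiv:1904.01208, 2019.
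15. D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1990.
16. D. Fudenberg, D. Levine, E. Maskin. The folk theorem with imperfect public information. *Econometrica* 62, 1994.
17. J. Hörner, S. Takahashi. How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory* 165, 2016.
18. T. Sugaya, A. Wolitzky. Rate of convergence in repeated games: A universal speed limit. Working paper, 2022.
19. M. Möbius. Trading favors. Working paper, 2001.
20. W. Olszewski, M. Safronov. Efficient chip strategies in repeated games. *Theoretical Economics* 13, 2018.
21. T. Kawahara. The chip strategies approximately achieve efficiency at the optimal rate. Working paper, 2019.
22. S. Ganzfried, T. Sandholm. Safe opponent exploitation. *ACM Transactions on Economics and Computation* 3, 2015.
23. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.
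24. B. W. Brown. On the iterative method of dynamic programming on a finite space discrete time Markov process. *Annals of Mathematical Statistics* 36, 1965.
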